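# Characterizing Redundant Information by Chain Rules and Bounds

Claude

*Autonomous unpublished manuscript*

### Two Uniqueness Theorems for Partial Information Decomposition

**Abstract.** A partial information decomposition (PID) that obeys the source chain rule must have negative atoms, and so must a re-encoding invariant PID that obeys the target chain rule. We ask which decomposition one obtains by keeping a chain rule anyway. We consider finite variables and re-encoding invariant redundancy measures defined for any number of sources, and assume neither continuity nor a functional form. Exactly one such measure satisfies the source chain rule, monotonicity, a bound on the effect of enlarging the target, and a normalization for equally likely alternatives. It is the information that remains when an adversary chooses which source to reveal. None of the four assumptions can be dropped. The atoms of this measure are bounded below independently of the alphabets. For two sources the bound is −1 bit, which is optimal among monotone measures with the source chain rule. For the target chain rule, we assume that redundancy lies between zero and the total information. This alone determines the two-source PID, which is a difference of graph entropies. It determines the redundancy of $m\ge2$ collections up to $\log(m-1)$ bits, a sharp bound when $m-1$ is a prime power, and determines it exactly once the normalization is added.

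**Keywords:** partial information decomposition; redundant information; chain rule; uniqueness theorem; graph entropy

## 1 Introduction

Partial information decomposition (PID) divides the information that several sources have about a target into redundant, unique and synergistic atoms [1, 3]. Shannon's quantities leave the sizes of the atoms open, and at least nineteen ways of fixing them have been proposed [4]. For entropy, the corresponding choice was settled by a uniqueness theorem built around a chain rule [23]. In PID, attempts to carry over the familiar properties of information have mostly produced impossibility theorems [2, 5, 6, 7, 10].

Two chain rules are available. The *target chain rule* [8] conditions on a part of the target. The *source chain rule*, recently introduced by Gutknecht [2], conditions on sources that all collections contain. He shows that it holds exactly when the access structure of the atoms predicts the effect of conditioning. He also shows that it forces negative atoms, as does the target chain rule under re-encoding invariance [5]. The source chain rule holds for the shared-exclusion redundancy $I^{\rm sx}_\cap$ [9], the specificity–ambiguity measure $R_{\min}$ [10] and the common-information redundancy $I^\wedge_\cap$ [11]. Anyone who keeps a chain rule is thus left with three questions. Which measure should be used? How negative must its atoms be? What does their negativity mean?

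We address these questions for finite variables and re-encoding invariant measures. Our starting point is the counterexample of [2], in which a context decides which of two sources is useless. We turn it into a general method. Under monotonicity and the source chain rule, *every* rule for choosing one of the sources gives an upper bound on redundancy. The best such bound, which we call the *selection redundancy*, is itself monotone and satisfies the source chain rule.

Our first main result is that two further inequalities force equality (Theorem 1). One says that enlarging the target adds no more redundant information than it adds information. The other fixes the value when each source reduces $N$ equally likely alternatives to $k$. Together with monotonicity and the source chain rule, they determine every atom, for every number of sources.

Our second main result concerns the target chain rule (Theorem 2). Suppose that redundancy is nonnegative and at most the total information. Then there is exactly one two-source PID with this rule. It is induced by the *betting redundancy*, the value of the target to a gambler who can bet on any of the sources. For $m\ge2$ collections, the same assumptions fix redundancy up to $\log(m-1)$ bits, and the normalization removes this freedom. The betting redundancy also satisfies the source chain rule.

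We then quantify the negativity (Theorem 3). The atoms of the three measures named above can be arbitrarily negative already for two sources. Those of the selection redundancy are bounded below by a constant that depends only on the number of sources. For two sources the bound is −1 bit, and no monotone measure with the source chain rule does better.

Earlier characterizations proceed differently. Bertschinger et al. [12] single out a two-source measure as extremal among those that depend only on the source–target marginals, and Barrett [13] obtains uniqueness in that class for nonnegative decompositions of Gaussian systems with a scalar target. Van Santen et al. [15] treat other restrictions on what redundancy may depend on. Finn and Lizier [10] start from a pointwise form, and Kolchinsky [14] from an informativeness order and a variable that lies below all sources. We know of no earlier characterization based on a chain rule.

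The optimization problems that our axioms produce are known in other settings. The selection game is a version of the quizmaster game of van Ommen et al. [16], which builds on [17]. The betting redundancy is assembled from Körner's graph entropy and its generalizations [18, 19], and it is a financial value of side information in the sense of Barron and Cover [20]. Our contribution is to show that these quantities define PIDs and that the stated axioms admit no others.

Section 2 fixes the framework, and Section 3 introduces the two measures. Sections 4 and 5 prove the uniqueness theorems. Section 6 treats negative atoms, and Section 7 discusses the assumptions.

## 2 Background

All random variables take finitely many values, and logarithms are to base two. We write $X=(X_1,\dots,X_m)$, and $XC$ for the list $((X_1,C),\dots,(X_m,C))$. Two variables are *equivalent* if each is almost surely a function of the other. For any functional of a distribution, conditioning on $C$ means evaluating it under $p(\cdot\mid C=c)$ and averaging over $c$.

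### 2.1 Redundancy measures

**Definition 1 (Redundancy measure).** A *redundancy measure* assigns a real number $I_\cap(X;T)=I_\cap(X_1,\dots,X_m;T)$ to every joint distribution of $(X,T)$, for every $m\geq1$, such that:

- **(R1)** its value is unchanged when the $X_i$ are permuted, or when an $X_i$ or $T$ is replaced by an equivalent variable;
- **(R2)** $I_\cap(X_1;T)=I(X_1;T)$;
- **(R3)** if $X_i$ is a function of $X_j$ and $i\neq j$, then removing $X_j$ does not change its value.

Two consequences will be used repeatedly. If some $X_i$ is constant, then $I_\cap(X;T)=0$. If all $X_i$ are equivalent, then $I_\cap(X;T)=I(X;T)$.

For sources $S_1,\dots,S_n$, the atoms $\Pi(f;T)$ of a PID are indexed by the *parthood distributions*. These are the monotone functions $f$ from subsets of $[n]$ to $\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$ [3]. A redundancy measure induces a PID through

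$$I_\cap(S_{\mathbf a_1},\dots,S_{\mathbf a_m};T)=\sum_{f:\ f(\mathbf a_1)=\dots=f(\mathbf a_m)=1}\Pi(f;T).\tag{1}$$

By Möbius inversion, the atoms are linear combinations of the redundancies of antichains, with coefficients that depend only on $n$ [1, 2]. Definition 1 describes the PIDs whose redundancies depend only on the joint distribution of the collections involved and the target, up to re-encoding. This is an assumption beyond the general definition in [2]. It holds for $I^{\rm sx}_\cap$, $R_{\min}$, $I^\wedge_\cap$, the measure $I_{\min}$ of [1], and $I^{\rm MMI}_\cap(X;T):=\min_iI(X_i;T)$.

Recall that $I^\wedge_\cap(X;T)=I(K;T)$, where the *maximal common part* $K$ is the finest variable that is a function of each $X_i$.

### 2.2 Chain rules and bounds

All properties below are required for all joint distributions.

**Definition 2 (Chain rules).** The *source chain rule* (**SCR**) and the *target chain rule* (**TCR**) are, respectively,

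$$I_\cap(XC;T)=I(C;T)+I_\cap(X;T\mid C),$$
$$I_\cap(X;T,U)=I_\cap(X;T)+I_\cap(X;U\mid T).$$

The first is the rule of [2], written for the sources $X_1,\dots,X_m,C$.

**Definition 3 (Bounds).**

- *Lattice monotonicity* (**LM**): replacing an argument $X_i$ by a pair $(X_i,Y)$ does not decrease $I_\cap$.
- *Part–whole bounds* (**PW**): $0\le I_\cap(X;T)\le I(X;T)$.
- *Target bound* (**TB**): $I_\cap(X;T,U)\le I_\cap(X;T)+I(X;U\mid T)$.
- *Equally likely alternatives* (**EA**): if $T$ is uniform on $N$ values, and uniform on $k$ values given any value of any one $X_i$, then $I_\cap(X;T)\ge\log(N/k)$.

By (R3), LM implies that adding an argument does not increase redundancy, which is the monotonicity axiom of Williams and Beer. It also gives

$$0\le I_\cap(X;T)\le\min_iI(X_i;T).\tag{2}$$

TB says that the non-redundant information $I(X;T)-I_\cap(X;T)$ does not shrink when the target is enlarged. Under TCR it is equivalent to the upper bound in PW. In EA, each source provides exactly $\log(N/k)$ bits at every outcome. The measures $I_{\min}$, $R_{\min}$ and $I^{\rm MMI}_\cap$ all satisfy EA with equality.

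## 3 Redundancy when one source is revealed

### 3.1 The selection redundancy

An observer will be shown one of the $X_i$ and told which one it is. The choice is made by someone who sees all the sources and the target. We measure the information that the observer receives however the choice is made.

**Definition 4 (Selection redundancy).** A *selector* is a random index $J\in[m]$, drawn from an arbitrary conditional distribution $\sigma(j\mid x,t)$. Its *message* is $M_J:=(J,X_J)$. The *selection redundancy* is

$$I^{\rm sel}_\cap(X;T):=\min_J I(M_J;T).$$

The objective is jointly continuous in $p$ and $\sigma$, and $\sigma$ ranges over a compact set. Hence the minimum is attained and is continuous in $p$ on fixed alphabets.

**Example 1.** In the counterexample of [2], $C$ and $T$ are independent fair bits, $X_1=\max(C,T)$ and $X_2=\min(C,T)$. Reveal $X_2$ if $C=0$ and $X_1$ if $C=1$. The message is then a function of $C$, so $I^{\rm sel}_\cap(X;T)=0$, although both sources are informative.

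The same quantity can be described from the observer's side. A *forecast* is a family $q=(q_i)$ of strictly positive conditional distributions $q_i(t\mid x_i)$, one for each source.

**Lemma 1 (Forecast formula).**

$$I^{\rm sel}_\cap(X;T)=H(T)+\sup_q\ \mathbb E\log\min_i q_i(T\mid X_i).\tag{3}$$

*The supremum can be restricted to forecasts with rational entries.*

*Proof.* Let $F(\sigma,q)=\mathbb E\sum_i\sigma(i\mid X,T)\log q_i(T\mid X_i)$. By Gibbs' inequality, $\sup_qF(\sigma,q)=-H(T\mid M_J)$. Also, $\min_\sigma F(\sigma,q)=\mathbb E\log\min_iq_i(T\mid X_i)$. The function $F$ is continuous, linear in $\sigma$ and concave in $q$. Both domains are convex, and that of $\sigma$ is compact. Sion's minimax theorem [24] therefore gives $\min_\sigma\sup_qF=\sup_q\min_\sigma F$, which is (3). Rational forecasts are dense. ∎

In particular, $I^{\rm sel}_\cap$ is the value of a convex optimization problem.

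**Proposition 1.** *$I^{\rm sel}_\cap$ is a redundancy measure that satisfies SCR, LM, TB and EA. It does not decrease when the target is enlarged.*

*Proof.* (R1) and (R2) are immediate. Removing an argument cannot decrease the right-hand side of (3). If $X_i$ is a function of $X_j$, removing $X_j$ cannot increase it either, because $q_j$ can copy $q_i$. This proves (R3). LM holds because a finer argument admits more forecasts.

For the arguments $XC$, the forecasts can be chosen separately for each value of $C$. Thus (3) gives

$$I^{\rm sel}_\cap(XC;T)-H(T)=I^{\rm sel}_\cap(X;T\mid C)-H(T\mid C),$$

which is SCR.

For TB, take an optimal selector for $T$, drawn independently of $U$ given $(X,T)$. Then

$$I(M_J;T,U)\le I(M_J;T)+I(X,J;U\mid T)=I^{\rm sel}_\cap(X;T)+I(X;U\mid T).$$

In the situation of EA, every message confines $T$ to at most $k$ values, so $H(T\mid M_J)\le\log k$. Finally, a selector for the target $(T,U)$ is also one for $T$, and $I(M_J;T)\le I(M_J;T,U)$. ∎

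The *loss* caused by a selector is $\Lambda_J:=I(X;T)-I(M_J;T)$. For the constant selector $J=i$, it is $\Lambda_i=I(X;T\mid X_i)$. We call $J$ *blind* if it is independent of $T$ given $X$.

**Lemma 2.** *Every blind selector satisfies $\Lambda_J\le\Lambda_1+\dots+\Lambda_m$.*

*Proof.* Let $d_i(x)\geq0$ be the Kullback–Leibler divergence of $p(t\mid x)$ from $p(t\mid x_i)$, so that $\mathbb E\,d_i(X)=\Lambda_i$. On receiving $(i,x_i)$, predict $T$ by $p(t\mid x_i)$. Since $J$ is blind, the expected logarithmic loss of this prediction is $H(T\mid X)+\mathbb E\,d_J(X)$. By Gibbs' inequality, it is at least $H(T\mid M_J)$. Hence $\Lambda_J\le\mathbb E\,d_J(X)\le\sum_i\Lambda_i$. ∎

For two sources, the synergy of any PID can be written in these terms:

$$\Pi(12;T)=\Lambda_1+\Lambda_2-\bigl(I(X;T)-I_\cap(X;T)\bigr).\tag{4}$$

### 3.2 The betting redundancy

Taking the sources themselves as the target yields a shared entropy. Our second measure is its reduction by $T$.

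**Definition 5 (Betting redundancy).** Let $G(X):=I^{\rm sel}_\cap(X;X)=\min_JI(M_J;X)$. The *betting redundancy* is

$$I^{\rm bet}_\cap(X;T):=G(X)-G(X\mid T).$$

To explain the name, write $I(M_J;X)=\min_b\mathbb E\log[\sigma(J\mid X)/b(J,X_J)]$, where $b$ ranges over distributions on pairs $(i,x_i)$. For fixed $b$, the minimizing $\sigma(i\mid x)$ is proportional to $b(i,x_i)$. Therefore

$$G(X)=\min_b\ \mathbb E\Bigl[-\log\sum_{i}b(i,X_i)\Bigr].\tag{5}$$

Suppose that a gambler puts the fraction $b(i,v)$ of her wealth on the event $X_i=v$, and that all these events pay the same odds. By (5), $I^{\rm bet}_\cap$ is the amount by which knowing $T$ increases her optimal growth rate. For $m=1$ this is Kelly's interpretation of mutual information [25]. In the terminology of [19], $G$ is the entropy of the convex corner generated by the events $\{X_i=v\}$. For $m=2$ it is the entropy of the graph that joins two outcomes when they differ in both coordinates.

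**Proposition 2.** *$I^{\rm bet}_\cap$ is a redundancy measure that satisfies SCR, TCR, PW, TB and EA. It is continuous on fixed alphabets, it is at least $I^{\rm sel}_\cap$, and its two-source synergy is nonnegative.*

*Proof.* Continuity, (R1) and (R2) are inherited from $I^{\rm sel}_\cap$. For (R3), let $X'$ be $X$ with $X_j$ removed. Then $G(X)=I^{\rm sel}_\cap(X';X',X_j)$. This equals $G(X')$, by TB and the last claim of Proposition 1. The same holds conditionally on $T$.

TCR holds because the differences telescope. SCR for $I^{\rm sel}_\cap$, with target $(X,C)$, gives $G(XC)=H(C)+G(X\mid C)$. Subtracting the same identity conditioned on $T$ gives SCR for $I^{\rm bet}_\cap$.

For the lower bounds, let $J$ attain $G(X)$ and draw it independently of $T$ given $X$. Then

$$G(X)=I(M_J;X,T)=I(M_J;T)+I(M_J;X\mid T)\ge I(M_J;T)+G(X\mid T).$$

Hence $I^{\rm bet}_\cap(X;T)\ge I(M_J;T)\ge I^{\rm sel}_\cap(X;T)\geq 0$, which also gives EA. Since this selector is blind, Lemma 2 and (4) show that the two-source synergy is nonnegative.

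The upper bound in PW is a case of the bound of [20]. To see it directly, choose $J$ optimally under each conditional distribution given $T$. Then

$$I^{\rm bet}_\cap(X;T)\le I(M_J;X)-I(M_J;X\mid T)=I(X;T)-I(X;T\mid M_J)\le I(X;T).$$

TB follows from TCR and PW. ∎

**Example 2.** Let $X_1,X_2$ be independent and uniform on $N\ge2$ values. By EA and (2), $G(X)=\log N$. For $T=(X_1,X_2)$, both measures therefore equal $\log N$. For $T=X_1+X_2 \bmod N$, both vanish. For $T=X_1$ they differ: $I^{\rm sel}_\cap=0$ by (2), whereas $I^{\rm bet}_\cap=\log N$.

## 4 Uniqueness under the source chain rule

### 4.1 The greatest and the least measure

Call $R(X;T):=H(T)-I_\cap(X;T)$ the *residual uncertainty*. For any variable $C$, LM and SCR give

$$I_\cap(X;T)\le I_\cap(XC;T)=I(C;T)+I_\cap(X;T\mid C).\tag{6}$$

Equivalently, $R(X;T\mid C)\le R(X;T)$: conditioning does not increase the residual uncertainty.

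**Proposition 3.** *Every redundancy measure with SCR and LM satisfies*

$$I^\wedge_\cap\le I_\cap\le I^{\rm sel}_\cap .$$

*Both bounds are themselves measures with SCR and LM.*

*Proof.* Take a selector $J$ as the context in (6), and apply (2) given $J=j$:

$$I_\cap(X;T)\le I(J;T)+\sum_jp(j)\,I(X_j;T\mid J=j)=I(M_J;T).$$

For the lower bound, each $X_i$ is equivalent to $(X_i,K)$. Hence $I_\cap(X;T)=I(K;T)+I_\cap(X;T\mid K)\ge I(K;T)$.

The measure $I^\wedge_\cap$ satisfies SCR by [2], and LM because refining an argument refines $K$. For $I^{\rm sel}_\cap$, see Proposition 1. ∎

### 4.2 The theorem

We need a lower bound that matches the upper one. EA supplies it only for very regular distributions. We first extend it, by a random relabeling, to any sources that confine the target to short lists. We then convert arbitrary forecasts into lists by splitting each target value into pieces, much as Shannon reduces rational probabilities to equally likely alternatives [23]. TB controls the cost of the splitting.

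**Lemma 3 (Lists).** *Let $I_\cap$ satisfy SCR, LM and EA. If each value of each $X_i$ is compatible with at most $k$ values of $T$, then $I_\cap(X;T)\ge H(T)-\log k$.*

*Proof.* Enlarge the target alphabet, if necessary, to $N\ge k$ values. For each $i$, choose a set $L_i$ of exactly $k$ target values that is a function of $X_i$ and contains $T$ almost surely. By LM, $R(X;T)\le R(L;T)$, where $L=(L_1,\dots,L_m)$.

Let $\pi$ be a uniformly random permutation of the target alphabet, independent of $(X,T)$. Put $T'=\pi(T)$ and $L_i'=\pi(L_i)$. For each fixed $\pi$, the system $(L',T')$ is a re-encoding of $(L,T)$. By (R1) and (6),

$$R(L;T)=R(L';T'\mid\pi)\le R(L';T').$$

Each pair $(L_i',T')$ is uniform on the pairs that consist of a $k$-element set and one of its elements. So EA applies to $(L',T')$ and gives $R(L';T')\le\log k$. ∎

**Theorem 1 (Uniqueness under the source chain rule).** *A redundancy measure satisfies SCR, LM, TB and EA if and only if it is $I^{\rm sel}_\cap$.*

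*Proof.* By Propositions 1 and 3, it remains to show that the four properties imply $I_\cap\ge I^{\rm sel}_\cap$.

Fix a rational forecast, and write $q_i(t\mid v)=\kappa_i(t\mid v)/k$ with positive integers $\kappa_i(t\mid v)$ and a common denominator $k$. Given $(X,T)$, let $U$ be uniform on $\{1,\dots,\min_i\kappa_i(T\mid X_i)\}$. If $X_i=v$, then $(T,U)$ lies in

$$\{(t,u):1\le u\le\kappa_i(t\mid v)\},$$

a set of exactly $k$ elements. By TB, followed by Lemma 3 for the target $(T,U)$,

$$\begin{aligned}
I_\cap(X;T)&\ge I_\cap(X;T,U)-I(X;U\mid T)\\
&\ge H(T,U)-\log k-I(X;U\mid T)\\
&=H(T)+H(U\mid X,T)-\log k\\
&=H(T)+\mathbb E\log\min_iq_i(T\mid X_i).
\end{aligned}$$

By Lemma 1, the supremum of the last line over rational forecasts is $I^{\rm sel}_\cap(X;T)$. ∎

### 4.3 The four properties are independent

**Proposition 4.** *Any three of SCR, LM, TB and EA are satisfied by a redundancy measure other than $I^{\rm sel}_\cap$.*

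*Proof.* *Without SCR.* The measure $I^{\rm MMI}_\cap$ satisfies LM and EA. It satisfies TB because $I(X_i;T,U)\le I(X_i;T)+I(X;U\mid T)$ for each $i$. It is positive in Example 1.

*Without LM.* Use $I^{\rm bet}_\cap$, by Proposition 2 and Example 2.

*Without EA.* The measure $I^\wedge_\cap$ satisfies SCR and LM, and it satisfies TB because $K$ is a function of $X$. It vanishes in Example 2 for $T=(X_1,X_2)$.

*Without TB.* For a value $z$ of $K$, let $k_z$ be the largest number of target values compatible with a single value of a single $X_i$ on $\{K=z\}$. Put

$$I^{\rm list}_\cap(X;T):=H(T)-\sum_zp(z)\min\{H(T\mid K=z),\ \log k_z\}.$$

(R1) and EA are clear. For $m=1$ we have $K=X_1$, and the minimum is its first term, which gives (R2). The removal in (R3) changes neither $K$ nor $k_z$.

Refining an argument splits each event $\{K=z\}$ and does not lengthen the lists. Within such an event, the average of the new minima is at most $H(T\mid K=z)$ and at most $\log k_z$. This gives LM. The maximal common part of $XC$ consists of $C$ and the maximal common part under the corresponding conditional distribution [2]. This gives SCR.

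For $m=2$, $I^{\rm list}_\cap$ vanishes on all distributions of full support. By continuity, $I^{\rm sel}_\cap$ is positive on those close to three identical fair bits. ∎

Table 1 collects the properties of these measures.

| | SCR | LM | TB | EA | TCR |
|---|---|---|---|---|---|
| $I^{\rm sel}_\cap$ | yes | yes | yes | yes | no |
| $I^{\rm MMI}_\cap$ | no | yes | yes | yes | no |
| $I^{\rm bet}_\cap$ | yes | no | yes | yes | yes |
| $I^{\rm list}_\cap$ | yes | yes | no | yes | no |
| $I^\wedge_\cap$ | yes | yes | yes | no | no |

**Table 1.** All five measures satisfy PW. The negative entries in the first four columns follow from Theorem 1. Those in the last column follow from Theorem 2 below and Example 2 with $T=X_1$.

## 5 Uniqueness under the target chain rule

### 5.1 Matchings

Two kinds of side information determine the redundancy of any measure. A message $M_J$ makes one argument constant, so that nothing is shared. A variable that makes all arguments equivalent causes everything to be shared. Under TCR and PW, the first kind yields upper bounds and the second yields lower bounds. The use of $X_1\oplus X_2$ in [5, 10] is the smallest instance of the second kind. We show that, for two sources, the best bounds of the two kinds always meet. This step is the entropy-splitting identity of [19] for line graphs of bipartite graphs.

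Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ be the alphabet of $X$. A *matching* is a set $\mu\subseteq\mathcal X$ in which distinct elements differ in every coordinate. A *fractional matching* is a function $w\ge0$ on $\mathcal X$ with $\sum_{x:\,x_i=v}w(x)\le1$ for all $i$ and $v$.

**Lemma 4 (Chan and Lau [21], following Füredi, Kahn and Seymour [22]).** *Let $m\ge2$. For every fractional matching $w$ and all weights $c\ge0$ on $\mathcal X$, there is a matching $\mu$ with*

$$\sum_{x\in\mu}c(x)\ge\frac1{m-1}\sum_xc(x)w(x).$$

For $m=2$, this is the classical integrality of the bipartite matching polytope. The lemma implies that $w/(m-1)$ is a convex combination of indicator functions of matchings. Otherwise some linear functional $c$ would be larger on $w/(m-1)$ than on every matching. Since subsets of matchings are matchings, the positive part of $c$ would have the same property, contradicting the lemma.

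### 5.2 The theorem

**Theorem 2 (Uniqueness under the target chain rule).** *Let $I_\cap$ be a redundancy measure that satisfies TCR and PW.*

1. *For every $m\ge2$ and every joint distribution,*
$$\bigl|I_\cap(X_1,\dots,X_m;T)-I^{\rm bet}_\cap(X_1,\dots,X_m;T)\bigr|\le\log(m-1).$$
*In particular, $I_\cap$ and $I^{\rm bet}_\cap$ induce the same two-source PID.*
2. *$I_\cap$ satisfies EA if and only if $I_\cap=I^{\rm bet}_\cap$ for all $m$.*

*Proof.* Put $H_\cap(X):=I_\cap(X;X)$. As in [2, 5], we expand a composite target in both orders. For the target $(X,T)$, TCR and (R1) give

$$H_\cap(X)+I_\cap(X;T\mid X)=I_\cap(X;T)+H_\cap(X\mid T).$$

The second term on the left vanishes, so

$$I_\cap(X;T)=H_\cap(X)-H_\cap(X\mid T).\tag{7}$$

It is therefore enough to compare $H_\cap$ with $G$.

Given a message $M_J$, one argument is constant, so $H_\cap(X\mid M_J)=0$. By (7) and PW, $H_\cap(X)=I_\cap(X;M_J)\le I(X;M_J)$. Hence

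$$H_\cap(X)\le G(X).\tag{8}$$

For the lower bounds, apply Lemma 1 with $T=X$:

$$G(X)=\sup_w\bigl[H(X)+\mathbb E\log w(X)\bigr],\qquad w(x)=\min_iq_i(x\mid x_i),\tag{9}$$

where $q$ ranges over rational forecasts. Each such $w$ is a positive rational fractional matching, because $\sum_{x:\,x_i=v}q_i(x\mid v)\le1$. Fix one of them.

*Part 1.* Write $w':=w/(m-1)=\sum_\mu\lambda_\mu\mathbf 1_\mu$, where $\lambda$ is a distribution on matchings. Draw a random matching $W$ according to

$$p(\mu\mid x)=\lambda_\mu\mathbf 1_\mu(x)/w'(x).$$

Given $W$, each $X_i$ determines $X$, so $H_\cap(X\mid W)=H(X\mid W)$. Moreover,

$$I(X;W)\le\mathbb E\log\frac{p(W\mid X)}{\lambda_W}=-\mathbb E\log w'(X).$$

Since $I_\cap(X;W)\ge0$, equation (7) gives

$$H_\cap(X)\ge H(X\mid W)\ge H(X)+\mathbb E\log w(X)-\log(m-1).$$

With (8) and (9), this shows that $\delta:=G-H_\cap$ lies in $[0,\log(m-1)]$ on every distribution. By (7), $I_\cap(X;T)-I^{\rm bet}_\cap(X;T)=\delta(X\mid T)-\delta(X)$, and Part 1 follows.

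*Part 2.* One direction is Proposition 2. For the other, assume EA. Let $p$ be the distribution of $X$, and write $H_\cap(p)$ for $H_\cap(X)$. We embed $p$ in a distribution to which EA applies.

Write $w=\kappa/k$ with integers $\kappa(x)$ and $k$. Enlarge the alphabets $\mathcal X_i$ to a common size $d$, and set $\kappa=0$ on the new outcomes. The *load* of a value $v$ of coordinate $i$ is $\sum_{x:\,x_i=v}\kappa(x)$, which is at most $k$. As long as the total weight is below $dk$, every coordinate has a value of load below $k$, and we add one unit of weight to the outcome formed by these values. This ends with integer weights $\bar\kappa\ge\kappa$ for which every load equals $k$. Let $\bar p=\bar\kappa/(dk)$.

Under $\bar p$, let $U$ be uniform on $\{1,\dots,\bar\kappa(X)\}$ given $X$. The target $(X,U)$ is uniform on $dk$ values, and uniform on $k$ values given any one $X_i$. It also determines $X$. Thus EA and (7) give

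$$H_\cap(\bar p)\ge\log d.$$

Since $\bar p$ is positive on the support of $p$, for small $\varepsilon>0$ we can write $\bar p=\varepsilon p+(1-\varepsilon)p_\varepsilon$ with a distribution $p_\varepsilon$. Take as target the bit that indicates the component of this mixture. By (7) and the upper bound in PW,

$$H_\cap(\bar p)-\varepsilon H_\cap(p)-(1-\varepsilon)H_\cap(p_\varepsilon)\le\varepsilon D(p\Vert\bar p)+(1-\varepsilon)D(p_\varepsilon\Vert\bar p).$$

By (8) and a constant selector, $H_\cap(p_\varepsilon)\le\log d$. Also, $p_\varepsilon$ is supported within the support of $\bar p$ and differs from it by $O(\varepsilon)$, so $D(p_\varepsilon\Vert\bar p)=O(\varepsilon^2)$. Consequently,

$$\varepsilon\bigl(\log d-H_\cap(p)\bigr)\le\varepsilon D(p\Vert\bar p)+O(\varepsilon^2).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives

$$H_\cap(p)\ge\log d-D(p\Vert\bar p)=H(p)+\mathbb E_p\log\frac{\bar\kappa(X)}k\ge H(p)+\mathbb E_p\log w(X).$$

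By (8) and (9), $H_\cap=G$. By (7), $I_\cap=I^{\rm bet}_\cap$. ∎

The proof for a given $m$ uses TCR and PW only for that $m$. The two-source statement therefore also applies to measures that are defined only for two sources.

### 5.3 The bound is sharp

**Proposition 5.** *There is a redundancy measure with TCR and PW that attains the bound $\log(m-1)$ of Theorem 2 whenever $m-1$ is a prime power.*

*Proof.* Call $W$ *admissible* for $X$ if $H(X\mid X_i,W)=0$ for all $i$. Let $G_0(X)$ be the supremum of $H(X\mid W)$ over admissible $W$, and put $I^0_\cap(X;T):=G_0(X)-G_0(X\mid T)$. (R1), (R2) and TCR are immediate.

For (R3), let $X_i$ be a function of $X_j$, and let $X'$ omit $X_j$. A variable $W$ that is admissible for $X$ is admissible for $X'$, and $H(X\mid W)=H(X'\mid W)$. Conversely, let $W'$ be admissible for $X'$. Realize $X_j$ as $\Phi(X')$, where the random function $\Phi$ is independent of $(X',W')$ and $\Phi(x')$ has distribution $p(x_j\mid x')$. Then $W=(W',\Phi)$ is admissible for $X$, and $H(X\mid W)=H(X'\mid W')$. So $G_0(X)=G_0(X')$.

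For PW, admissible variables $W_t$ for the conditional distributions given $T=t$ combine into an admissible variable $(T,W_T)$. Hence $I^0_\cap\geq0$. An admissible $W$, drawn independently of $T$ given $X$, remains admissible given $T$, and

$$H(X\mid W)-H(X\mid W,T)=I(X;T\mid W)\le I(X;T).$$

Hence $I^0_\cap(X;T)\le I(X;T)$.

Now let $T=(A,B)$ be uniform on $\mathbb F^2$, where $\mathbb F$ is the field with $m-1$ elements. Let the $m$ sources be $A$ and $B+\alpha A$ for $\alpha\in\mathbb F$. Any two outcomes agree in some source, so every admissible $W$ determines $X$, and $I^0_\cap(X;T)=0$. By EA, $I^{\rm bet}_\cap(X;T)\ge\log(m-1)$. ∎

For $m=3$, this distribution consists of two bits and their parity, the counterexample of Rauh et al. [6].

## 6 How negative the atoms have to be

Each of the three measures for which [2] verifies the source chain rule has atoms that are unbounded below. In Example 2 with $T=X_1$, the unique information of $X_2$ is $-\log N$ for $R_{\min}$ and $-\log\frac{N^2}{2N-1}$ for $I^{\rm sx}_\cap$. For $I^\wedge_\cap$, let $X_1=T$ be uniform on $N$ values, and let $X_2$ be either $T$ or an independent uniform value, each with probability $\frac12$. The common part is constant, so the synergy is $-I(X_2;T)\le1-\frac12\log N$. The source chain rule does not require such growth.

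**Theorem 3 (The size of negative atoms).**

1. *In the two-source PID induced by $I^{\rm sel}_\cap$, the redundant and unique atoms are nonnegative, and the synergy is at least $-1$ bit.*
2. *For every $\varepsilon>0$ there is a two-source distribution on which every redundancy measure with SCR and LM has synergy below $-1+\varepsilon$ bits.*
3. *For every $n$ there is a constant $c_n$ such that all atoms of the $n$-source PID induced by $I^{\rm sel}_\cap$ are at least $-c_n$, for all alphabets and distributions.*

*Proof.* Let $\iota_i:=\log[p(T\mid X_i)/p(T)]$ be the pointwise information of $X_i$. We first show that

$$\mathbb E\min_i\iota_i\ \le\ I^{\rm sel}_\cap(X;T)\ \le\ \mathbb E\min_i\iota_i+\log m.\tag{10}$$

The lower bound follows from (3) by letting $q_i$ tend to the true posteriors. For the upper bound, let $J$ minimize $\iota_i$. Then

$$p\bigl(t\mid M_J=(i,v)\bigr)\le p(t\mid X_i=v)\,\frac{P(X_i=v)}{P(M_J=(i,v))}.$$

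Averaged over the message, the last ratio is at most $\sum_{i,v}P(X_i=v)=m$. Jensen's inequality completes the proof of (10).

*Part 1.* The first claim is (2). By (10) and Jensen's inequality,

$$\Pi(12;T)\ge-\mathbb E\log\frac{\max\{p(T\mid X_1),p(T\mid X_2)\}}{p(T\mid X)}\ge-\log\mathbb E\,\frac{p(T\mid X_1)+p(T\mid X_2)}{p(T\mid X)}\ge-1.$$

*Part 2.* Fix an even integer $r\ge2$ and an integer $\beta\ge2$. Partition a set of size $\sum_{j=0}^{r+1}\beta^j$ uniformly at random into blocks $B_0,\dots,B_{r+1}$ with $|B_j|=\beta^j$. Put $D_j=B_j\cup B_{j+1}$, so that $|D_j|=\beta^j(\beta+1)$. Let $Z$ be uniform on $\{1,\dots,r\}$ and independent of the partition, let $T$ be uniform on $B_Z$, and let

$$X_1=(D_1,D_3,\dots,D_{r-1}),\qquad X_2=(D_0,D_2,\dots,D_r).$$

A single source does not reveal how its sets split into blocks. Given one source and $Z$, the target is therefore uniform on the set of that source which contains $B_Z$. Each $D_j$ contains $T$ with probability $2/r$, except for $D_0$ and $D_r$, which do so with probability $1/r$. Together, the sources determine $B_j=D_{j-1}\cap D_j$ for $1\le j\le r$. With $h:=\log\frac r2+\log(\beta+1)+\frac r2\log\beta$, we obtain

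$$H(T\mid X_1)=h,\qquad H(T\mid X_2)=h+\tfrac2r,\qquad H(T\mid X)=\log r+\tfrac{r+1}2\log\beta.$$

Let $J=1$ if $Z$ is odd and $J=2$ otherwise. Given $M_J$, the index $Z$ is uniform on $r/2$ values and $T$ is uniform on $D_Z$. These $r/2$ sets are disjoint, so $H(T\mid M_J)=h+\frac12\log\beta$. By Proposition 3, every measure with SCR and LM has

$$\begin{aligned}
\Pi(12;T)&\le H(T\mid X_1)+H(T\mid X_2)-H(T\mid X)-H(T\mid M_J)\\
&=-1+\tfrac2r+\log\bigl(1+\tfrac1\beta\bigr).
\end{aligned}$$

This is below $-1+\varepsilon$ for large $r$ and $\beta$.

*Part 3.* Let $\iota_{\mathbf a}$ be the pointwise information of $S_{\mathbf a}$, with $\iota_\emptyset=0$. Put

$$\tilde\iota_{\mathbf a}:=\max_{\mathbf b\subseteq\mathbf a}\iota_{\mathbf b},\qquad\Delta:=\max_{\mathbf b\subseteq\mathbf a\subseteq[n]}(\iota_{\mathbf b}-\iota_{\mathbf a}).$$

Then $\iota_{\mathbf a}\le\tilde\iota_{\mathbf a}\le\iota_{\mathbf a}+\Delta$. Each of the $3^n$ pairs $\mathbf b\subseteq\mathbf a$ satisfies $\mathbb E\,2^{\iota_{\mathbf b}-\iota_{\mathbf a}}\le1$, so $\mathbb E\Delta\le n\log3$. An antichain has at most $2^n$ elements. Hence (10) gives, for every antichain,

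$$\bigl|I^{\rm sel}_\cap(S_{\mathbf a_1},\dots,S_{\mathbf a_m};T)-\mathbb E\min_i\tilde\iota_{\mathbf a_i}\bigr|\le n\log3.\tag{11}$$

The numbers $\mathbb E\min_i\tilde\iota_{\mathbf a_i}$ have a nonnegative Möbius inverse, for the same reason as $I_{\min}$ [1]. Indeed, for each outcome and each level $0<\gamma\le\tilde\iota_{[n]}$, the function $\mathbf a\mapsto\mathbf 1[\tilde\iota_{\mathbf a}\ge\gamma]$ is a parthood distribution. Let $\xi(f)\ge0$ be the expected length of the set of levels at which it equals $f$. Summing $\xi(f)$ as in (1) gives $\mathbb E\min_i\tilde\iota_{\mathbf a_i}$. Möbius inversion is a linear map that depends only on $n$, so (11) implies $|\Pi(f;T)-\xi(f)|\le c_n$ for some constant $c_n$. ∎

## 7 Discussion

**The meaning of negative synergy.** Gutknecht [2] asks that a measure with the source chain rule explain its negative atoms, and notes the lack of an explanation for the negative synergy of $I^\wedge_\cap$ on his example. For the selection redundancy, (4) becomes

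$$\Pi(12;T)=\Lambda_1+\Lambda_2-\max_J\Lambda_J .$$

Synergy is negative exactly when withholding one source selectively destroys more information than the two fixed ways of withholding a source destroy in total. By Lemma 2, this requires a selector that knows something about the target beyond the sources. Negative synergy thus certifies that the sources are open to cherry-picking. In Example 1, $I^{\rm sel}_\cap$ and $I^\wedge_\cap$ agree, so this reading covers the value found in [2].

**Choosing between the two measures.** Both measures obey the source chain rule, and both equal $G(X)$ when the target determines the sources. For two sources, the selection redundancy keeps redundant and unique information nonnegative, whereas the betting redundancy keeps redundancy and synergy nonnegative. The betting redundancy can be large even when one source is independent of the target (Example 2). By Theorem 2, this behavior, and every other two-source value, must be accepted by anyone who wants a re-encoding invariant measure with TCR and PW.

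**The normalization.** EA is the most contestable assumption. It gives one bit of redundancy to the two-bit copy and so contradicts the identity property [26]. Indeed, by (10) and the law of large numbers, the selection redundancy per copy tends to $I^{\rm MMI}_\cap$ on many independent copies of a system. For two sources under TCR and PW, EA is a consequence of Theorem 2. In Theorem 1 it is a separate choice. A reader who rejects it is still bound by Proposition 3 and Theorem 3: among monotone measures with the source chain rule, the selection redundancy has the largest two-source synergy on every distribution.

**What remains open.** We have not classified the monotone measures with the source chain rule that lie strictly between $I^\wedge_\cap$ and $I^{\rm sel}_\cap$. We have not determined the best constants $c_n$ for $n\ge3$, and we have treated only finite alphabets.

## 8 Conclusion

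The chain rules exclude nonnegative atoms, but together with a few inequalities they determine the decomposition. Among re-encoding invariant measures on finite variables, the source chain rule with LM, TB and EA leaves only the selection redundancy. The target chain rule with PW leaves only the betting redundancy for two sources, and with EA it does so for any number. For monotone measures, keeping the source chain rule costs one bit of negative two-source synergy in the worst case, and it need not cost more.
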